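\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Discounted Brownian Inventory Control with Increasing Step Setup Costs: Optimal Policies at All Initial Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

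\begin{document}
\maketitle

\begin{abstract}
We consider a backlogged Brownian inventory model with discounting and an increasing $N$-step setup cost $0<K_1<\dots<K_N$. Simultaneous orders are allowed. The holding/backorder cost is convex, polynomially bounded and steep enough to make ordering worthwhile. For $N=2$ and $K_2\le2K_1$, \citet{XYZ} left open the optimal policy at low initial levels: their generalized $(s,S)$ policy was proved optimal only under an extra inequality and within a restricted class of policies. We solve the two-step problem explicitly, for all $K_1<K_2$, all initial levels and all admissible policies. When $K_2<2K_1$, their generalized policy is strictly suboptimal on a nonempty \emph{waiting interval} below the reorder point, where nothing should be ordered. For every $N$, we give a necessary and sufficient condition for an $(s,S)$ policy to be optimal at all initial levels, and we bound the number of waiting intervals in terms of $N$ and $K_N/K_1$ alone. If $K_N\le2K_1$, there are at most $2N-3$ waiting intervals, and this bound is attained. Without a restriction on $K_N/K_1$, there is at most one for $N=2$, but there can be arbitrarily many for $N=3$.
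\end{abstract}

\section{Introduction}

This paper concerns the replenishment of a single item when costs are discounted and the setup cost of an order rises in steps with its size. If no order is placed, the inventory level is
\[
X(t)=x-\mu t+\sigma B(t),
\]
where $B$ is a standard Brownian motion, $\mu\in\R$ and $\sigma>0$. A policy $\phi=\{(\tau_n,\xi_n):n\ge1\}$ orders the quantity $\xi_n$ at time $\tau_n$, which gives the inventory level
\[
Z(t)=X(t)+\sum_{\tau_n\le t}\xi_n .
\]
An order of size $\xi>0$ costs $K(\xi)+k\xi$, where $k\ge0$ and
\begin{equation}\label{eq:K}
K(\xi)=K_i\quad\text{for }Q_{i-1}<\xi\le Q_i,\qquad i=1,\dots,N .
\end{equation}
Here $N\ge2$, $0=Q_0<Q_1<\dots<Q_N=\infty$ and $0<K_1<\dots<K_N<\infty$. Given a convex holding/backorder cost $g$ and a discount rate $\beta>0$, we wish to minimize
\[
\mathsf{DC}(x,\phi)=\E_x\Big[\int_0^\infty e^{-\beta t}g(Z(t))\,dt+\sum_{n}e^{-\beta\tau_n}\big(K(\xi_n)+k\xi_n\big)\Big].
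\]

With a constant setup cost, the optimality of $(s,S)$ policies for Brownian demand is classical; see \citet{Bather}, \citet{Sulem} and the survey of \citet{PereraSethi}. Quantity-dependent setup costs under periodic review were treated by \citet{Lippman}, \citet{ChaoZipkin} and \citet{CCY}, who obtained partial descriptions of optimal policies. Under continuous review and the average cost criterion, an $(s,S)$ policy remains optimal for very general ordering costs \citep{HYZ,WeiYao}. That criterion, however, ignores how an initial backlog is cleared.

The closest work is \citet{XYZ}, on the discounted problem with $N=2$ and $K_2\le 2K_1$. As reported there, Jia had earlier proved $(s,S)$ optimality for nonnegative initial levels. Xu, Yao and Zhang distinguish two regimes. In the first, an $(s,S)$ policy is optimal at every initial level. In the second, they prove $(s,S)$ optimality above a certain level, and below it they propose a generalized policy with a state-dependent order-up-to level. Their Theorem 3.4 proves the optimality of this policy under an additional inequality $\Xi(\underline s)\ge0$, and only among policies that accumulate no local time at a switching level $\underline s$. They also conjecture that, with $N$ steps, $(s,S)$ policies are optimal in some cases and dominated by state-dependent policies in the others. \emph{This leaves open which policy is optimal among all admissible policies when the initial level is low, even for two steps.}

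Under Assumption~\ref{ass} below, which is weaker than their assumptions, and with simultaneous orders allowed, we prove the following.
\begin{itemize}
\item For $N=2$ and any $K_1<K_2$, we find the optimal policy explicitly (Theorems~\ref{thm2} and~\ref{thm3}). In the second regime it orders nothing on an interval $(a,b)$ around $\underline s$, although it orders on both sides of that interval. The interval is empty only in an exceptional case that we identify exactly. The generalized policy of \citet{XYZ} is optimal precisely at the initial levels outside $(a,b)$.
\item For every $N$, a single equality decides whether an $(s,S)$ policy is optimal at all initial levels (Theorem~\ref{thm2}). With Theorem~\ref{thm1}, this proves a precise form of the conjecture. If the equality fails and $K_N$ is not a sum of lower setup costs, then no policy with a single reorder point is optimal at all levels.
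\item The number of waiting intervals is bounded in terms of $N$ and $K_N/K_1$ (Theorem~\ref{thm1}). If $K_N\le2K_1$, its largest possible value is $2N-3$. For each $N\ge3$, no bound independent of $K_N/K_1$ exists (Theorem~\ref{thm4}).
\end{itemize}
The reason for waiting is simple. Where two order sizes are equally good, the cost of ordering at once typically has a concave kink, and it pays to observe the demand a little longer before choosing. Related departures from generalized $(s,S)$ policies are known for concave ordering costs, under periodic review \citep{BCY} and with deterministic demand \citep{BG}.

We construct the value function as the largest subsolution of the quasi-variational inequality, an idea found in \citet{BL} and, in superharmonic form, in \citet{Christensen}. We use the change of variables that turns subsolutions into convex functions; see \citet{DK} for optimal stopping and \citet{Egami} for impulse control. Smooth fit is proved for other cost structures in \citet{GuoWu}. The ratio \eqref{eq:A} and the quasi-convexity in Lemma~\ref{lem:v} follow \citet{XYZ}, and the counting of words in \S\ref{sec:pf4} is of the type introduced by \citet{DS}. The main additional step is Lemma~\ref{lem:ends}: the two ends of a waiting interval must use different combinations of orders.

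The model and the preliminaries are in \S\ref{sec:model}, and the results are stated in \S\ref{sec:main}. In \S\ref{sec:lb} we prove a lower bound theorem and show that the bound is attained. The main proofs are in \S\ref{sec:proofs}, and \S\ref{sec:sharp} constructs costs with many waiting intervals. After the remarks in \S\ref{sec:concl}, an appendix proves Lemma~\ref{lem:v}.

\section{Model formulation and preliminaries}\label{sec:model}

\subsection{Model formulation}

Let $B$ be a Brownian motion with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. A policy is \emph{admissible} if $0\le\tau_1\le\tau_2\le\cdots$ are stopping times, possibly infinite, with $\tau_n\to\infty$, each $\xi_n>0$ is $\mathcal F_{\tau_n}$-measurable, and $\E_x\sum_{\tau_n\le t}\xi_n<\infty$ for all $t$. We write $\mathcal P$ for the set of these policies. Several orders may be placed at one instant, each paying its own setup cost. If $K$ is subadditive, in particular if $K_N\le2K_1$, such orders can be merged at no extra cost, so allowing them does not change the problem.

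The following assumption is in force throughout.

\begin{assumption}\label{ass}
The function $g$ is nonnegative, convex and polynomially bounded, and $g(x)+\beta kx\to\infty$ as $|x|\to\infty$.
\end{assumption}

Let $h_0=\min_x(g(x)+\beta kx)$ and $h(x)=g(x)+\beta kx-h_0\ge0$. Since
$\sum_n e^{-\beta\tau_n}\xi_n=\beta\int_0^\infty e^{-\beta t}(Z(t)-X(t))\,dt$, we have
\[
\mathsf{DC}(x,\phi)=J(x,\phi)-kx+\frac{k\mu+h_0}{\beta},
\]
where
\[
J(x,\phi)=\E_x\Big[\int_0^\infty e^{-\beta t}h(Z(t))\,dt+\sum_ne^{-\beta\tau_n}K(\xi_n)\Big].
\]
From now on we minimize $J$.

\subsection{Preliminaries}

Put $Lf=\frac12\sigma^2f''-\mu f'-\beta f$ and
\[
\lambda_{1}=\frac{\sqrt{\mu^2+2\beta\sigma^2}+\mu}{\sigma^2},\qquad
\lambda_{2}=\frac{\sqrt{\mu^2+2\beta\sigma^2}-\mu}{\sigma^2},\qquad
\lambda=\lambda_1+\lambda_2,\qquad \gamma=\frac{2}{\sigma^2\lambda}.
\]
The cost of never ordering is $P=G*h$, where $G(z)=\gamma\min\{e^{\lambda_1z},e^{-\lambda_2z}\}$. The function $P$ is nonnegative, convex and $C^2$, it tends to infinity as $|x|\to\infty$, and $LP+h=0$. Both $P$ and $P'$ are polynomially bounded.

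A continuous function $f$ is a \emph{subsolution} on an interval if $Lf+h\ge0$ in its interior in the sense of distributions, and a \emph{solution} if equality holds. Define $\tilde f$ by $\tilde f(e^{\lambda x})=e^{\lambda_2x}f(x)$. Direct differentiation gives
\[
Lf(x)=\tfrac12\sigma^2\lambda^2e^{(2\lambda-\lambda_2)x}\,\tilde f''(e^{\lambda x}).
\]
Thus $f$ is a subsolution if and only if $\tilde f-\tilde P$ is convex, and a solution if and only if $\tilde f-\tilde P$ is affine. The same identity gives two maximum principles for continuous $f$.
\begin{itemize}
\item[(M1)] If $Lf\ge0$ on $(a,b)$, $f(a)\le0$ and $f(b)\le0$, then $f\le0$ on $[a,b]$.
\item[(M2)] If $f\ge0$ and $Lf\le-\delta<0$ in a neighborhood of $b$, then $f(b)>0$.
\end{itemize}

For $x\ge s$, the $(s,S)$ policy costs $P(x)-A(s,S)e^{-\lambda_2x}$, where
\begin{equation}\label{eq:A}
A(s,S)=\frac{P(s)-P(S)-K(S-s)}{e^{-\lambda_2s}-e^{-\lambda_2S}},\qquad s<S.
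\end{equation}
Let $A^*=\sup_{s<S}A(s,S)$ and $v(x)=P(x)-A^*e^{-\lambda_2x}$. The next lemma, proved in the appendix, also holds for a constant setup cost.

\begin{lemma}\label{lem:v}
$(a)$ $0<A^*<\infty$, and the maximizers of $A$ form a nonempty compact set.\\
$(b)$ There are points $\bar s<x^*<\bar S$ such that $v''<0$ on $(-\infty,x^*)$, $v''>0$ on $(x^*,\infty)$, and $v'(\bar s)=v'(\bar S)=0$.\\
$(c)$ Every maximizer $(s,S)$ satisfies $\bar s\le s<x^*<S\le\bar S$.\\
$(d)$ $h'(x^*+)<0$ and $P'(x^*)<0$. Hence $h$ and $P$ are strictly decreasing on $(-\infty,x^*]$.
\end{lemma}

By the definition of $A^*$,
\begin{equation}\label{eq:vK}
v(x)-v(y)\le K(y-x)\qquad\text{for }x<y,
\end{equation}
with equality exactly at the maximizers of $A$. Since $v'<0$ exactly on $(\bar s,\bar S)$, we also have
\begin{equation}\label{eq:drop}
v(x)-v(y)\le v(\bar s)-v(\bar S)\le K_N\qquad\text{for }x<y.
\end{equation}
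Let $s^*$ be the largest first coordinate of a maximizer, and put
\[
w=v(\bar S),\qquad c=K_N+w.
\]
Finally, let $\cS$ be the set of subsolutions $f$ on $\R$ such that
\begin{equation}\label{eq:S}
f\le P\quad\text{and}\quad f(x)\le K(\xi)+f(x+\xi)\ \text{ for all }x\in\R,\ \xi>0,
\end{equation}
and let $W=\sup_{f\in\cS}f$. Both $0$ and $v$ belong to $\cS$. A finite supremum of convex functions is convex, and \eqref{eq:S} is preserved under suprema. Hence $W\in\cS$ and $W\ge\max\{0,v\}$.

\section{Main results}\label{sec:main}

Write $\hat W(y)=W(y\wedge\bar S)$ for $y\in(-\infty,\infty]$, and define
\[
\Psi_i(x)=K_i+\hat W(x+Q_i),\qquad M=\min_{1\le i\le N}\Psi_i,
\]
\[
\cO=\{x\le s^*:W(x)=M(x)\},\qquad \cC=\R\setminus\cO .
\]

\begin{definition}
For $x\in\cO$, let $i(x)$ be the largest index $i$ with $\Psi_i(x)=M(x)$. The policy $\phi^*$ orders nothing in $\cC$. At a level $x\in\cO$ it orders $Q_{i(x)}\wedge(\bar S-x)$, and it repeats this rule at once if the new level is again in $\cO$. A \emph{waiting interval} is a bounded component of the open set $\cC$, and $\nu$ denotes the number of waiting intervals.
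\end{definition}

\begin{theorem}\label{thm1}
The function $W$ is $C^1$, and $W(x)=J(x,\phi^*)=\inf_{\phi\in\mathcal P}J(x,\phi)$ for all $x\in\R$. Moreover, $s^*\in\cO$, $W=v$ on $[s^*,\infty)$, and there is a finite $a_0\le s^*$ with
\[
\{x\le\bar S:W(x)=c\}=(-\infty,a_0].
\]
Ordering at time zero from a level in a waiting interval is strictly suboptimal. With $r=\lfloor K_N/K_1\rfloor$, we have $\nu<(21N^{3r})^r$.
\end{theorem}

A \emph{threshold policy} is a stationary policy that orders exactly at the levels $x\le s$, for some $s\in\R$, with quantities that may depend on $x$. Both $(s,S)$ policies and the generalized policies of \citet{XYZ} are of this kind.

\begin{theorem}\label{thm2}
$(a)$ Some $(s,S)$ policy is optimal at all initial levels if and only if
\begin{equation}\label{eq:SS}
v(\bar s)-v(\bar S)=K_N .
\end{equation}
In that case the $(\bar s,\bar S)$ policy is optimal at all initial levels.\\
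$(b)$ Suppose that \eqref{eq:SS} fails and that $K_N$ is not a sum of numbers from $\{K_1,\dots,K_{N-1}\}$, with repetitions allowed. Then $a_0$ is the left endpoint of a waiting interval, and no threshold policy is optimal at all initial levels.
\end{theorem}

Now let $N=2$, write $Q=Q_1$, and suppose that \eqref{eq:SS} fails. Define $U=v$ on $(s^*,\infty)$ and
\begin{equation}\label{eq:U}
U(x)=mK_1+v\big((x+mQ)\wedge\bar S\big)\quad\text{for }s^*-mQ<x\le s^*-(m-1)Q,\quad m\ge1 .
\end{equation}
This is the cost of clearing a backlog by small orders only. Let $\underline s$ be the largest $x\le s^*$ with $U(x)=c$; its existence is shown in \S\ref{sec:pf3}. The solution with value $c$ and slope $0$ at a point $\alpha$ is
\begin{equation}\label{eq:ua}
u_\alpha(x)=c-\gamma\int_\alpha^x\big(e^{\lambda_1(x-y)}-e^{-\lambda_2(x-y)}\big)\big(h(y)-\beta c\big)\,dy .
\end{equation}

\begin{theorem}\label{thm3}
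Let $N=2$ and suppose that \eqref{eq:SS} fails. There are numbers $a\le\underline s\le b<s^*$ for which the following policy is optimal in $\mathcal P$ at every initial level.
\[
\begin{array}{lll}
\text{level }x&\text{order quantity}&W(x)\\ \hline
(-\infty,a]&\bar S-x&c\\
(a,b)&0&u_a(x)\\
{[b,s^*]}&Q\wedge(\bar S-x)&U(x)\\
(s^*,\infty)&0&v(x)
\end{array}
\]
$(a)$ If
\begin{equation}\label{eq:R}
K_2/K_1\text{ is an integer}\quad\text{and}\quad \bar S-s^*\le Q,
\end{equation}
then $a=\underline s=b$, and either order may be used at this point.\\
$(b)$ If \eqref{eq:R} fails, then $a<\underline s<b$. The point $a$ is the unique $\alpha\le\underline s$ such that
\[
h(\alpha)\ge\beta c\quad\text{and}\quad\min_{\underline s\le x\le s^*}\big(U(x)-u_\alpha(x)\big)=0,
\]
and $b$ is the smallest point at which this minimum is attained.
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm3}, let $\phi^0$ be the threshold policy that orders $\bar S-x$ for $x<\underline s$ and $Q\wedge(\bar S-x)$ for $\underline s\le x\le s^*$. Then $\phi^0$ is optimal in $\mathcal P$ at $x$ if and only if $x\notin(a,b)$. This interval is nonempty whenever $K_2<2K_1$.
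\end{corollary}

\begin{remark}
Under the assumptions of \citet{XYZ}, their ratios $A_i(s,S)$ are obtained from \eqref{eq:A}, with $K_i$ in place of $K$, by one increasing affine map. The failure of \eqref{eq:SS} is therefore their case $A_1^*>A_2^*$. In that case $s^*$ is their $s_1$, the levels $\bar S$ and $\underline s$ agree with theirs, and $\phi^0$ is their generalized policy. Corollary~\ref{cor} does not contradict their Theorem 3.4, because a process that waits in $(a,b)$ accumulates local time at $\underline s$.
\end{remark}

To state the last result, put $\rho=\max\{-v',0\}$ and
\[
F_i(x)=K_i+w+\int_{x+Q_i}^\infty\rho(y)\,dy\quad(i<N),\qquad F_N=c .
\]

\begin{theorem}\label{thm4}
$(a)$ If $K_N\le2K_1$, then $\phi^*$ never places simultaneous orders, and
\[
\nu\le2N-3 .
\]
On $(-\infty,s^*]$, the function $W$ is then the largest subsolution below $\min_iF_i$.\\
$(b)$ Fix $g,\mu,\sigma,\beta,k,K_1$ and integers $N\ge2$, $n\ge1$. There is an $N$-step cost \eqref{eq:K} with $K_N<(n+1)K_1$ for which
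\[
\nu\ge(n+1)(N-2)+1 .
\]
In particular, the bound in $(a)$ is attained for every $N$, and $\nu$ is unbounded over three-step costs.
\end{theorem}

In case $(a)$, $W$ is thus obtained from the explicit function $v$ by a single convex envelope in the variable $e^{\lambda x}$.

\section{An attained lower bound theorem}\label{sec:lb}

We first determine the shape of $W$.

\begin{lemma}\label{lem:shape}
$(a)$ $W=v$ on $[s,\infty)$ for every maximizer $(s,S)$ of $A$.\\
$(b)$ $W$ is nonincreasing on $(-\infty,\bar S]$ and increasing on $[\bar S,\infty)$.\\
$(c)$ For $x<\bar S$, we have $W(x)\le M(x)=\min_{\xi>0}\{K(\xi)+W(x+\xi)\}$. If $\Psi_i(x)=M(x)$, the minimum is attained at $\xi=Q_i\wedge(\bar S-x)$. Also, $s^*\in\cO$.\\
$(d)$ $W$ is a solution on $\cC$.\\
$(e)$ $\{x\le\bar S:W(x)=c\}=(-\infty,a_0]\subset\cO$ for some finite $a_0\le s^*$.
\end{lemma}

\begin{proof}
$(a)$ Let $u=W-v\ge0$. The function $\tilde u$ is convex on $(0,\infty)$, and $\tilde u\le A^*$ because $W\le P$. Hence $\tilde u$ is nonincreasing, and $u(S)\le e^{-\lambda_2(S-s)}u(s)$. On the other hand, $W(s)-W(S)\le K(S-s)=v(s)-v(S)$ gives $u(s)\le u(S)$. Therefore $u(s)=0$, and $u=0$ on $[s,\infty)$.

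$(b)$ On $[s^*,\infty)$ the claim follows from $(a)$ and Lemma~\ref{lem:v}. Fix $0<\delta<(x^*-s^*)/2$ and define
\[
f(x)=\max\{W(x),W(x+\delta)\}\quad(x\le s^*+\delta),\qquad f(x)=W(x)\quad(x\ge s^*).
\]
The formulas agree on the overlap, since $v$ decreases on $[s^*,x^*]$. For $x\le s^*+\delta$, Lemma~\ref{lem:v}$(d)$ gives $h(x+\delta)\le h(x)$ and $P(x+\delta)\le P(x)$. Thus $W(\cdot+\delta)$ is a subsolution below $P$ on that half-line, and $f$ is a subsolution below $P$ on $\R$.

As $f\ge W$, to obtain $f\in\cS$ it remains to check that $W(x+\delta)\le K(\xi)+f(x+\xi)$ for $x\le s^*$. If $\xi>\delta$, then
\[
W(x+\delta)\le K(\xi-\delta)+W(x+\xi)\le K(\xi)+f(x+\xi).
\]
If $\xi\le\delta$, then $W(x+\delta)\le K(\xi)+W(x+\xi+\delta)\le K(\xi)+f(x+\xi)$. So $f\in\cS$ and $f\le W$. This means that $W(x+\delta)\le W(x)$ for all $x\le s^*$ and all small $\delta$.

$(c)$ If $Q_{i-1}<\xi\le Q_i$, then $K(\xi)+W(x+\xi)\ge\Psi_i(x)$ by $(b)$. For $\xi=Q_i\wedge(\bar S-x)$ we have $K(\xi)+W(x+\xi)\le\Psi_i(x)$. This proves the formula for $M$, and $W\le M$ follows from \eqref{eq:S}. Equality holds at $s^*$ by $(a)$ and the equality case of \eqref{eq:vK}.

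$(d)$ Only points $x_0<s^*$ with $W(x_0)<M(x_0)$ need attention. On a small interval $I$ around $x_0$, replace $W$ by the solution with the same boundary values, and call the result $f$. This replaces an arc of the nonpositive convex function $\tilde W-\tilde P$ by its chord. Hence $f$ is a subsolution with $W\le f\le P$. If $I$ is small enough, then $f<M$ on $I$ by continuity, so $f\in\cS$ by $(c)$. Thus $f=W$.

$(e)$ We have $W\le\Psi_N=c$ on $(-\infty,\bar S]$. Suppose that equality never holds. By $(b)$, $W$ has a finite limit at $-\infty$, so $\Psi_i(x)-W(x)\to K_i>0$ for $i<N$. Then $\cC$ contains a left half-line, on which $W=P+C_1e^{\lambda_1x}+C_2e^{-\lambda_2x}$. Every such function is unbounded as $x\to-\infty$, a contradiction. The claim now follows from $(b)$ and the strict decrease of $W$ on $[s^*,\bar S]$.
\end{proof}

A \emph{plan} $\pi$ is a nonempty finite multiset of indices whose cost $\kappa_\pi=\sum_{i\in\pi}K_i$ is at most $K_N$. Put
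\[
q_\pi=\sum_{i\in\pi}Q_i\in(0,\infty],\qquad \Psi_\pi(x)=\kappa_\pi+\hat W(x+q_\pi).
\]
Iterating the inequality $\hat W\le\Psi_i$, valid on $\R$, gives $\hat W\le M\le\Psi_\pi$.

Start $\phi^*$ at $x\in\cO$. An order with index $i$ lowers $W$ by exactly $K_i$, and $w\le W\le c$ on $(-\infty,\bar S]$. The indices used at this instant therefore form a plan $\pi(x)$, and
\begin{equation}\label{eq:plan}
W(x)=\Psi_{\pi(x)}(x),\qquad x+q_{\pi(x)}\in\cC\cup\{\infty\}.
\end{equation}

\begin{lemma}\label{lem:C1}
The functions $W$ and $\hat W$ are $C^1$. Consequently, $W'(x)=\Psi_\pi'(x)$ whenever $x<\bar S$ and $W(x)=\Psi_\pi(x)$. Moreover, $W'<0$ on $\cC\cap(-\infty,\bar S)$.
\end{lemma}

\begin{proof}
Both functions are $C^1$ on $\cC$, since $v'(\bar S)=0$. At $x\in\cO$, the function $\Psi_{\pi(x)}$ is differentiable by \eqref{eq:plan} and touches $W$ from above. Thus $W'(x+)\le W'(x-)$. Convexity of $\tilde W-\tilde P$ gives the reverse inequality, and a differentiable convex function is $C^1$.

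On $(s^*,\bar S)$ we have $W'=v'<0$. Suppose that $W'(z)=0$ at a point $z$ of a waiting interval. Since $W'\le0$, also $W''(z)=0$. The equation $LW+h=0$ gives $\frac12\sigma^2W''(z+\delta)=-h'(z+)\delta+o(\delta)$ as $\delta\downarrow0$. This is positive by Lemma~\ref{lem:v}$(d)$, which contradicts $W'\le0$.
\end{proof}

\begin{proposition}[Lower bound theorem]\label{prop:lb}
$(a)$ $J(x,\phi)\ge W(x)$ for all $x\in\R$ and $\phi\in\mathcal P$.\\
$(b)$ Suppose that a stationary policy orders a Borel quantity $\xi(x)\in(0,\bar S-x]$ exactly on a closed set, that $W(x)=K(\xi(x))+W(x+\xi(x))$ on this set, and that $W$ is a solution off it. Then the policy is admissible and its cost is $W$.
\end{proposition}

\begin{proof}
$(a)$ Assume $J(x,\phi)<\infty$, and let $T_n=n\wedge\inf\{t:|Z(t)|\ge n\}$, so that $T_n\to\infty$. Convolve $W$ and $h$ with a smooth probability density supported in $[-\delta,\delta]$. The resulting functions satisfy $LW_\delta+h_\delta\ge0$ and $W_\delta(y)\le K(\xi)+W_\delta(y+\xi)$. By It\^o's formula,
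\begin{align*}
W_\delta(x)\le{}&e^{-\beta T_n}W_\delta(Z(T_n))+\int_0^{T_n}e^{-\beta t}h_\delta(Z(t))\,dt+\sum_{\tau_j\le T_n}e^{-\beta\tau_j}K(\xi_j)\\
&-\sigma\int_0^{T_n}e^{-\beta t}W_\delta'(Z(t-))\,dB(t).
\end{align*}
Let $\delta\to0$. The stochastic integrals converge in $L^2$ to a variable of mean zero, because $W_\delta'\to W'$ uniformly on $[-n,n]$. The other terms converge almost surely. Taking expectations in the limiting inequality gives
\[
W(x)\le J(x,\phi)+\E_x\big[e^{-\beta T_n}W(Z(T_n))\big].
\]

Let $y_0$ be a zero of $h$, and put $h_+(y)=h(y\vee y_0)$ and $P_+=G*h_+$. The function $P-P_+$ is nonincreasing, and $W$ is bounded on $(-\infty,\bar S]$. Hence $W\le C+P_+$ for a constant $C$. Orders only raise the inventory, so $Z(T_n+t)\ge Z(T_n)+X(T_n+t)-X(T_n)$. Since $h_+$ is nondecreasing and $h_+\le h$, the strong Markov property of $B$ yields
\[
\E_x\big[e^{-\beta T_n}P_+(Z(T_n))\big]\le\E_x\int_{T_n}^\infty e^{-\beta t}h(Z(t))\,dt\longrightarrow0 .
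\]
This proves $(a)$.

$(b)$ Add $e^{-\beta t}W(Z(t))$ to the discounted cost incurred up to time $t$. This nonnegative process is unchanged by orders and is a local martingale between them. Stopped at the $j$th order, it is therefore a supermartingale. So the expected cost up to the $j$th order is at most $W(x)$, for every $j$. In particular, $K_1\E_x\sum_je^{-\beta\tau_j}\le W(x)$. Hence $\tau_j\to\infty$, and the total cost is at most $W(x)$. The quantity ordered by time $t$ is at most $\max_{u\le t}(\bar S-X(u))^+$, which is integrable. The policy is thus admissible, and $(a)$ gives equality.
\end{proof}

\section{Proof of main results}\label{sec:proofs}

Let $\hat h(y)=h(y)$ for $y<\bar S$ and $\hat h(y)=\beta w$ for $\bar S\le y\le\infty$. Since $\hat W$ is $C^1$ at $\bar S$, we have $L\hat W+\hat h\ge0$ on $\R$, with equality on $\cC$. Hence
\begin{equation}\label{eq:e}
L\Psi_\pi+h\ge e_\pi,\qquad\text{where }e_\pi(x)=h(x)-\hat h(x+q_\pi)-\beta\kappa_\pi ,
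\end{equation}
with equality on the open set where $x+q_\pi\in\cC\cup\{\infty\}$.

\begin{lemma}\label{lem:ends}
$(a)$ Each $e_\pi$ is nonincreasing on $(-\infty,x^*)$.\\
$(b)$ If $b\in\cO$, then $e_{\pi(b)}\ge0$ on $(-\infty,b)$, so $\Psi_{\pi(b)}$ is a subsolution there.\\
$(c)$ If $(a,b)$ is a waiting interval, then $\Psi_{\pi(b)}(a)>W(a)$. In particular, $\pi(a)\ne\pi(b)$.
\end{lemma}

\begin{proof}
$(a)$ For $x<\bar S-q_\pi$, use the convexity of $h$. For $x\ge\bar S-q_\pi$, use Lemma~\ref{lem:v}$(d)$. The jump of $e_\pi$ at $\bar S-q_\pi$ equals $h(\bar S)-\beta w=-\frac12\sigma^2v''(\bar S)<0$.

$(b)$ Write $\pi=\pi(b)$ and suppose that $e_\pi(y)<0$ for some $y<b$. Recall that $b\le s^*<x^*$. By \eqref{eq:plan}, equality holds in \eqref{eq:e} near $b$, so $L(\Psi_\pi-W)\le e_\pi\le e_\pi(y)<0$ near $b$. But $\Psi_\pi-W$ is nonnegative there and vanishes at $b$, contrary to (M2).

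$(c)$ Otherwise $\Psi_{\pi(b)}-W$ vanishes at $a$ and at $b$. By $(b)$ and (M1), $\Psi_{\pi(b)}\le W$ on $(a,b)$. This contradicts $W<M\le\Psi_{\pi(b)}$.
\end{proof}

\subsection{The optimality of $\phi^*$ and the general bound}

\begin{proof}[Proof of Theorem~\ref{thm1}]
By Lemma~\ref{lem:shape}, Proposition~\ref{prop:lb}$(b)$ applies to $\phi^*$. A policy that orders at time zero from $x<\bar S$ costs at least $M(x)$, and $M>W$ on waiting intervals. In view of Lemmas~\ref{lem:shape} and~\ref{lem:C1}, only the bound on $\nu$ remains.

Let $p$ be the number of plans. A plan is either $\{N\}$ or consists of at most $r$ indices below $N$. Padding it to length $r$ with the index $N$ shows that $p\le N^r$. Let $\nu_l$ count the waiting intervals $(a,b)$ with $W(b)<w+(l+1)K_1$. Then $\nu_0=0$ and $\nu_r=\nu$. It suffices to prove that, when $\nu_l$ is finite,
\begin{equation}\label{eq:rec}
\nu_{l+1}+1\le21p^3(\nu_l+1).
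\end{equation}

Let $E$ consist of $s^*$, $\bar S$ and the endpoints of the intervals counted by $\nu_l$. Cut $\R$ at the points of $E-q_\pi$, for all plans with $q_\pi<\infty$. There are at most $d=2p(\nu_l+1)$ cuts and $d+1$ open cells. From the intervals counted by $\nu_{l+1}$, discard those whose closure contains a cut; there are at most $2d$. Discard also those with $W(a)\ge w+(l+2)K_1$; by monotonicity there is at most one.

Let $x$ be an endpoint of a remaining interval, let $I$ be its cell, and let $\pi=\pi(x)$. Then $\hat W(x+q_\pi)=W(x)-\kappa_\pi<w+(l+1)K_1$. Hence $x+q_\pi$ lies in $(s^*,\infty]$ or in an interval counted by $\nu_l$. If $q_\pi<\infty$, the interval $I+q_\pi$ avoids $E$, so it lies in $\cC$ and on one side of $\bar S$. In all cases, equality holds in \eqref{eq:e} throughout $I$, and $\hat h(\cdot+q_\pi)$ is either constant or a translate of $h$ on $I$.

Fix $I$ and plans $\pi,\pi'$, and consider the remaining intervals in $I$ with $\pi(a)=\pi$ and $\pi(b)=\pi'$. If there are any, then $D=\Psi_\pi-\Psi_{\pi'}$ satisfies
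\[
LD=\hat h(\cdot+q_{\pi'})-\hat h(\cdot+q_\pi)+\beta(\kappa_{\pi'}-\kappa_\pi)\quad\text{on }I .
\]
Since $h$ is convex, the right side is monotone, convex or concave. So $I$ splits into at most three intervals, on each of which $\tilde D$ is convex or concave. By Lemma~\ref{lem:ends}$(c)$, every waiting interval under consideration has $D(a)<0\le D(b)$. A convex or concave function cannot make this passage twice. Allowing for intervals that contain one of the two division points, there are at most five of them. Therefore $\nu_{l+1}\le1+2d+5p^2(d+1)$, which implies \eqref{eq:rec}.
\end{proof}

\subsection{The optimality of $(s,S)$ and threshold policies}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Suppose that \eqref{eq:SS} holds. By \eqref{eq:vK}, $K(\bar S-\bar s)=K_N$ and $(\bar s,\bar S)$ is a maximizer. Lemma~\ref{lem:shape} gives $W=v$ on $[\bar s,\infty)$ and $W=c$ on $(-\infty,\bar s]$. The $(\bar s,\bar S)$ policy is then optimal by Proposition~\ref{prop:lb}$(b)$.

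A threshold policy with reorder point $s$ and finite cost has a cost of the form $P(x)-Ce^{-\lambda_2x}$ on $[s,\infty)$. If it is optimal at all levels, comparison for large $x$ gives $C=A^*$, that is,
\begin{equation}\label{eq:thr}
W=v\quad\text{on }[s,\infty).
\end{equation}
If it is an $(s,S)$ policy, then also $W(x)=K(S-x)+W(S)$ for $x\le s$. Continuity of $W$ forces $K(S-x)=K_N$ for all $x\le s$. Thus $v(s)-v(S)=K_N$, and \eqref{eq:drop} gives \eqref{eq:SS}. This proves $(a)$.

For $(b)$, note that $a_0<s^*$, since otherwise $v(s^*)-v(\bar S)=K_N$. Suppose that $a_0$ is not the left endpoint of a waiting interval. Then points of $\cO$ accumulate at $a_0$ from the right, and $W<\Psi_N$ at those points. By continuity, $W(a_0)=\Psi_i(a_0)$ for some $i<N$. If $a_0+Q_i\in\cC$, put $\pi=\{i\}$. Otherwise let $\pi$ be $\pi(a_0+Q_i)$ with $i$ adjoined. In both cases $W(a_0)=\Psi_\pi(a_0)$, so $\kappa_\pi\le K_N$ and $N\notin\pi$. Moreover, $z=a_0+q_\pi\in\cC$. Lemma~\ref{lem:C1} gives $\hat W'(z)=W'(a_0)=0$, and hence $z\ge\bar S$. Thus $\kappa_\pi=c-w=K_N$, contrary to the hypothesis.

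So there is a waiting interval $(a_0,b)$. A threshold policy optimal at all levels cannot order there, and hence has $s\le a_0$. By \eqref{eq:thr}, $v(a_0)-v(\bar S)=K_N$, which contradicts the failure of \eqref{eq:SS}.
\end{proof}

\subsection{The optimal policy for two steps}\label{sec:pf3}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Put $a=a_0$. As above, $a<s^*$, so $\pi(s^*)=\{1\}$. Write $e_1=e_{\{1\}}$. By Lemma~\ref{lem:ends}$(b)$, $e_1\ge0$ and $\Psi_1$ is a subsolution on $(-\infty,s^*)$. A waiting interval with left endpoint above $a$ would have $W=\Psi_1$ at both ends. Then (M1) would give $\Psi_1\le W$ inside it, which is impossible. Hence
\[
\cO=(-\infty,a]\cup[b,s^*]\quad\text{for some }b\in[a,s^*],
\]
and $W=\Psi_1$ on $[b,s^*]$. Since $W$ is $C^1$, we have $W=u_a$ on $[a,b]$. If $b=s^*$, the $C^1$ fit at $s^*$ would give $W=v$ on $[a,\infty)$, and hence \eqref{eq:SS}. So $b<s^*$.

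By \eqref{eq:U}, $U(x)=K_1+U((x+Q)\wedge\bar S)$ for $x\le s^*$. Induction on $m$ gives
\begin{equation}\label{eq:WU}
W\le\Psi_1\le U\ \text{ on }(-\infty,s^*],\qquad W=U\ \text{ on }[b,\infty).
\end{equation}
On $(s^*-Q,s^*]$ we have $U=\Psi_1$, which has the same value and slope as $v$ at $s^*$. The recursion then shows that $U$ is $C^1$ on $\R$. It is nonincreasing on $(-\infty,s^*]$, tends to infinity at $-\infty$, and satisfies $U(s^*)<c\le U(a)$. Thus $\underline s$ exists and $a\le\underline s$. The table now follows from Theorem~\ref{thm1}, and it remains to locate $a$ and $b$.

$(a)$ Let $K_2=mK_1$ and $s^*+Q\ge\bar S$. By \eqref{eq:U}, $\underline s=s^*-(m-1)Q$ and $U'(\underline s)=0$. Hence $f=\min\{U,c\}$ is $C^1$ on $(-\infty,s^*]$. We also have $v(s^*)=K_1+w$ and $v'(s^*)=\Psi_1'(s^*)=0$. Therefore
\begin{equation}\label{eq:epos}
e_1(x)\ge e_1(s^*)=h(s^*)-\beta v(s^*)=-\tfrac12\sigma^2v''(s^*)>0\qquad\text{for }x\le s^*.
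\end{equation}
On the $l$th interval in \eqref{eq:U}, a telescoping sum gives
\begin{equation}\label{eq:LU}
LU(x)+h(x)=\sum_{j=0}^{l-1}e_1(x+jQ)>0\quad\text{a.e.}
\end{equation}
For $x\le\underline s$, similarly, $h(x)-\beta c\ge h(\underline s)-\beta c=\sum_{j=0}^{m-1}e_1(\underline s+jQ)>0$. So $f$ is a subsolution. It equals $W$ at $a$ and at $b$, and $f\ge M$ by \eqref{eq:WU}. If $a<b$, then (M1) gives $M\le f\le W$ on $(a,b)$, a contradiction. Hence $a=b$, and \eqref{eq:WU} shows that this point is $\underline s$.

$(b)$ Suppose that $a=\underline s$. Then $U$ touches $W$ from above at $a$, so $U'(a)=0$. Choose $m$ with $a+mQ\in(s^*,s^*+Q]$. Since $v'<0$ on $(s^*,\bar S)$, we get $a+mQ\ge\bar S$ and $c=U(a)=mK_1+w$. This is \eqref{eq:R}. Thus, when \eqref{eq:R} fails, $a<\underline s$. Then $W(\underline s)<c=U(\underline s)$, so $\underline s<b$.

Since $W=c$ is a subsolution on $(-\infty,a]$, we have $h(a)\ge\beta c$. The function $\tilde u_a-\tilde P$ is a tangent line of the convex function $\tilde W-\tilde P$, so $u_a\le W\le U$. On $[\underline s,b)$ we have $u_a=W<M\le U$, while $u_a(b)=U(b)$. Hence $a$ and $b$ have the stated properties. For uniqueness, let $\alpha<\alpha'\le\underline s$ with $h(\alpha')\ge\beta c$. Then $h>\beta c$ on $[\alpha,\alpha')$, and \eqref{eq:ua} gives $u_\alpha<u_{\alpha'}$ on $[\underline s,s^*]$. The minimum therefore cannot vanish for both $\alpha$ and $\alpha'$.
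\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
From $[s^*,\infty)$, the policy $\phi^0$ acts as $\phi^*$ does and costs $v$. On $(-\infty,s^*]$ it therefore costs $\min\{U,c\}$. This equals $W$ outside $(a,b)$ and is at least $M>W$ inside. If $K_2<2K_1$, then \eqref{eq:R} fails.
\end{proof}

\subsection{The bound $2N-3$}\label{sec:pf4}

\begin{proof}[Proof of Theorem~\ref{thm4}$(a)$]
For $x\le a_0$ we have $\pi(x)=\{N\}$. For $x\in\cO$ with $x>a_0$, we have $\kappa_{\pi(x)}\le W(x)-w<K_N\le2K_1$. So $\pi(x)=\{i(x)\}$ with $i(x)<N$, and there are no simultaneous orders.

If $x+Q_i\ge s^*$, then $\Psi_i(x)=F_i(x)$. Otherwise both numbers are at least $K_1+W(s^*)\ge2K_1+w\ge c$. Hence $M=\min_iF_i$. Wherever $M<c$, the two families also have the same minimizing indices. A subsolution below $M$ on $(-\infty,s^*]$ is at most $W$ on $\cO$, and by (M1) on every waiting interval. This proves the description of $W$.

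For $i<j<N$,
\[
(F_i-F_j)'(x)=\rho(x+Q_j)-\rho(x+Q_i).
\]
The function $\rho$ is nondecreasing up to $x^*$ and nonincreasing afterwards. This derivative is therefore nonnegative for $x\le x^*-Q_j$, nonincreasing on $[x^*-Q_j,x^*-Q_i]$, and nonpositive for $x\ge x^*-Q_i$. So $F_i-F_j$ is unimodal, and $\{F_j\le F_i\}$ is an interval.

List the endpoints of waiting intervals that lie above $a_0$ in increasing order, and form the word of their indices $i(x)\in\{1,\dots,N-1\}$. It has no subsequence $j,i,j$ with $i<j$. Indeed, $j$ would then also minimize at the middle point, whereas $i(x)$ is the largest minimizing index.

A word on $d$ letters with this property has at most $2d-1$ maximal blocks of equal letters. This follows by induction: the largest letter forms a single block, and deleting it lowers the number of blocks by at most two. Our word thus changes letter at most $2N-4$ times. By Lemma~\ref{lem:ends}$(c)$, each waiting interval with left endpoint above $a_0$ accounts for a separate change. At most one further waiting interval starts at $a_0$. Hence $\nu\le2N-3$.
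\end{proof}

\section{Sharpness and the condition $K_N\le2K_1$ in Theorem~\ref{thm4}}\label{sec:sharp}

We prove Theorem~\ref{thm4}$(b)$ by perturbing a two-step cost that has no waiting interval.

\medskip\noindent\textsf{Step 1: the unperturbed cost.}
Let $v,\bar s,x^*,\bar S$ belong to the constant setup cost $K_1$. By \eqref{eq:vK} and Lemma~\ref{lem:v}, the only maximizer is $(\bar s,\bar S)$, and $v(\bar s)-v(\bar S)=K_1$. Fix $Q>\bar S-\bar s$. Passing to any cost \eqref{eq:K} with the same $K_1$ and with $Q_1=Q$ can only lower the ratio \eqref{eq:A}, and leaves it unchanged at $(\bar s,\bar S)$. All these costs therefore share $v$ and $s^*=\bar s$, and \eqref{eq:SS} fails for them.

Let $W^0$ be the value function for the two-step cost with threshold $Q$ and setup costs $K_1$ and $(n+1)K_1$. Condition \eqref{eq:R} holds. Put $R_m=(\bar s-mQ,\bar S-mQ)$ and $R=R_1\cup\dots\cup R_n$; these intervals are disjoint and lie below $s^*$. Theorem~\ref{thm3} and \eqref{eq:LU} give, on $R_m$ for $1\le m\le n$,
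\begin{equation}\label{eq:W0}
W^0(x)=mK_1+v(x+mQ)<(n+1)K_1+w,\qquad LW^0+h>0 .
\end{equation}

\medskip\noindent\textsf{Step 2: the perturbation.}
Choose $0<\theta_1<\dots<\theta_{N-2}<-v'(x^*)$. For small $\varepsilon>0$, define
\[
Q_j=Q+(j-1)\varepsilon,\quad K_j=K_1+\varepsilon\sum_{l<j}\theta_l\quad(1\le j<N),\qquad K_N=(n+1)K_1-\varepsilon .
\]
From now on $K,\cS,W,\Psi_j,M,\cO,\cC$ refer to this cost. It is at most the unperturbed cost, so $W\le W^0$.

The derivative of $W^0$ is bounded below. Considering separately $\xi\le Q$, $Q<\xi\le Q_{N-1}$ and $\xi>Q_{N-1}$, we obtain
\[
W^0(x)-W^0(x+\xi)\le K(\xi)+C\varepsilon,
\]
with $C$ independent of $x,\xi,\varepsilon$. Put $\zeta=K_1/(K_1+C\varepsilon)$. Since $h\ge0$, $W^0\ge0$ and $K\ge K_1$, the function $\zeta W^0$ belongs to $\cS$. Thus $\zeta W^0\le W\le W^0$, and $W\to W^0$ locally uniformly as $\varepsilon\to0$. If differentiable convex functions converge pointwise on an open interval to a finite differentiable function, their derivatives converge locally uniformly \citep[Theorem 25.7]{Rock}. Applied to $\tilde W-\tilde P$, this gives $W'\to(W^0)'$ locally uniformly.

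A locally uniform limit of solutions is a solution. By \eqref{eq:W0}, it follows that
\begin{equation}\label{eq:dense}
\text{each fixed nonempty open subinterval of $R$ meets $\cO$ for all small $\varepsilon$.}
\end{equation}

\medskip\noindent\textsf{Step 3: levels at which it is optimal to wait.}
For $1\le j\le N-2$, let $y_j^-<x^*<y_j^+$ be the two roots of $v'=-\theta_j$. Consider the $(n+1)(N-2)$ distinct points
\begin{equation}\label{eq:pts}
y_j^+-Q\quad\text{and}\quad y_j^--mQ\quad(1\le m\le n,\ 1\le j\le N-2)
\end{equation}
of $R$. We show that every fixed neighborhood of each of them meets $\cC$ for all small $\varepsilon$.

Fix $j$ and $y\in\{y_j^-,y_j^+\}$. Choose arbitrarily small $\eta_0>\dots>\eta_n>0$ and put $I_m=[y-mQ-\eta_m,\,y-mQ+\eta_m]$. We require that $I_0\subset(\bar s,\bar S)$ and that neither $v''$ nor any $v'+\theta_l$ with $l\ne j$ vanishes on $I_0$. Let $1\le m\le n$ and let $\varepsilon$ be small. Then $I_m+Q_l\subset I_{m-1}$ for $l<N$, and $\Psi_1\le W^0<\Psi_N$ on $I_m$ by \eqref{eq:W0}. For $x\in I_m$ and $l\le N-2$,
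\[
\Psi_{l+1}(x)-\Psi_l(x)=\int_{x+Q_l}^{x+Q_{l+1}}\big(\theta_l+W'(z)\big)\,dz .
\]
After division by $\varepsilon$, this converges uniformly on $I_m$ to $\theta_l+v'(x+mQ)$. It is therefore negative for $l<j$ and positive for $l>j$. For $l=j$ it has opposite signs at the two ends of $I_m$. Hence $M=\min\{\Psi_j,\Psi_{j+1}\}$ on $I_m$, and $\Psi_j(x_m)=\Psi_{j+1}(x_m)$ at some $x_m\in I_m$.

If $x_m\in\cO$, Lemma~\ref{lem:C1} gives $W'(x_m+Q_j)=W'(x_m+Q_{j+1})$. So $x_m\in\cC$ whenever $W'$ is strictly monotone on $I_{m-1}$. This holds for $m=1$, because $W=v$ on $I_0$.

For $y=y_j^-$, we show by induction that $W$ is strictly concave on each $I_m$. This is true for $m=0$. If it is true for $m-1$, then $M$ is strictly concave on $I_m$. On $\cC\cap I_m$ we have $\frac12\sigma^2W''=\mu W'+\beta W-h$. The right side converges uniformly on $I_m$ to
\[
\mu(W^0)'+\beta W^0-h\le\tfrac12\sigma^2v''(\cdot+mQ)<0 .
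\]
Thus $W''<0$ on $\cC\cap I_m$ for small $\varepsilon$. Since $\nu<\infty$, the interval $I_m$ splits into finitely many intervals on each of which $W$ is strictly concave. As $W$ is $C^1$, it is strictly concave on $I_m$. This completes the induction.

\medskip\noindent\textsf{Step 4: counting.}
Choose small disjoint neighborhoods of the points \eqref{eq:pts}, separated by open subintervals of $R$. Choose one more open interval to the left of all of them, with closure in $R$. For small $\varepsilon$, Step 3 and \eqref{eq:dense} give $(n+1)(N-2)$ distinct waiting intervals. They all lie to the right of a point $x_0\in\cO$ with $W(x_0)\le W^0(x_0)<c$, so that $x_0>a_0$.

A sum of at most $n$ of the costs $K_1,\dots,K_{N-1}$ is less than $K_N$, and a sum of at least $n+1$ of them exceeds $K_N$. Theorem~\ref{thm2}$(b)$ therefore gives a further waiting interval, which starts at $a_0$ and ends at or before $x_0$. Hence $\nu\ge(n+1)(N-2)+1$. \qed

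\section{Concluding remarks}\label{sec:concl}

Under discounting, an increasing step setup cost can make the ordering region of the Brownian inventory model disconnected. With two steps there is at most one gap, and Theorems~\ref{thm2} and~\ref{thm3} give the optimal policy at every initial level. With $N$ steps and $K_N\le2K_1$, the largest possible number of gaps is $2N-3$.

For $N\ge3$ and $K_N>2K_1$, the bounds in Theorems~\ref{thm1} and~\ref{thm4}$(b)$ are far apart, and we do not know the true rate of growth. The proofs use both the continuity of the demand paths and their translation invariance. They do not cover demand with jumps or state-dependent diffusions.

\section{Appendix: proof of Lemma~\ref{lem:v}}

$(a)$ Since $K$ is bounded and $P(s)\to\infty$ as $s\to-\infty$, the ratio $A$ takes some value $\delta>0$. Consider the set $\{A\ge\delta\}$ and write $\xi=S-s$. On this set $P(s)-P(S)>K_1$, so $s$ is bounded above by a minimizer of $P$. Since $P$ is convex and nonnegative, $P(s)-P(S)\le(|P'(s)|+P(s))(\xi\wedge1)$. Therefore
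\[
A(s,S)\le\frac{e^{\lambda_2s}\big(|P'(s)|+P(s)\big)}{1-e^{-\lambda_2}}\longrightarrow0\qquad\text{as }s\to-\infty,
\]
and $s$ is bounded below. Next, $P(S)<P(s)$ bounds $S$, and $K_1\le|P'(s)|\xi$ bounds $\xi$ away from zero. As $K$ is lower semicontinuous, $A$ is upper semicontinuous. The set $\{A\ge\delta\}$ is thus compact, which proves $(a)$.

$(b)$ Let $h''$ denote the second derivative of $h$ as a nonnegative measure. Then
\[
e^{\lambda_2x}v''(x)=\gamma\int_\R e^{\lambda_2y}\min\{e^{\lambda(x-y)},1\}\,h''(dy)-\lambda_2^2A^* .
\]
The integral is finite by polynomial growth. The right side is continuous and nondecreasing, and it tends to $-\lambda_2^2A^*<0$ as $x\to-\infty$. If it is constant on an interval $[x_1,x_2]$ with $x_1<x_2$, then $h''((x_1,\infty))=0$, and it is constant on $[x_1,\infty)$.

At a maximizer, $v(s)-v(S)=K(S-s)>0$, so $v'$ is negative somewhere. On the other hand, $v'=P'+\lambda_2A^*e^{-\lambda_2x}$ is positive for all large $|x|$. Hence $v''$ is positive somewhere. It follows that $v''$ has exactly one zero $x^*$, with the stated signs on its two sides, and that $v'$ has exactly two zeros $\bar s<x^*<\bar S$.

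$(c)$ If $v'(s)>0$, moving $s$ slightly to the right raises $v(s)-v(S)$ without raising $K(S-s)$, contrary to \eqref{eq:vK}. If $v'(S)>0$, moving $S$ slightly to the left gives the same contradiction. Thus $s,S\in[\bar s,\bar S]$. The function $t\mapsto v(s+t)-v(S+t)$ is maximal at $t=0$, so $v'(s)=v'(S)$. By $(b)$, $s<x^*<S$.

$(d)$ We have $P'(x^*)<v'(x^*)<0$. Moreover, $h=\beta v+\mu v'-\frac12\sigma^2v''$, where $v''(x^*)=0$ and $v''>0$ to the right of $x^*$. Hence $h(x^*+t)-h(x^*)\le\beta v'(x^*)t+o(t)$ as $t\downarrow0$, and $h'(x^*+)<0$. \qed

\end{document}
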